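# A sharp barrier for the a posteriori construction of Hessian-based sparse quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the a posteriori construction of the Hessian-based sparse quadrature of Chen, Villa and Ghattas, counting every evaluation of the integrand. The prior is Gaussian, with eigenvalues of order $j^{-a}$, $a=2\alpha/d>1$. We show that the exact Hessian hides inactive coordinates from the error indicator. Every sufficiently smooth problem with a nondegenerate MAP point has arbitrarily small random perturbations, with the same MAP point and Hessian, for which the normalization constant computed from $n$ evaluations has an error of order at least $n^{-(a-1)/3}$ with high probability. An explicit nonlinear problem shows that this exponent is sharp. On that problem, the same algorithm in the prior-based parametrization has exponent at least $(a-1)/2$, and a priori index sets have exponent at least $a-1$. We also prove the four rates that Chen, Villa and Ghattas observed for their linear test problem, once the coordinates on which the integrand does not depend are removed.

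## 1. Introduction

When an uncertain field is inferred from data, predictions take the form of integrals over infinitely many variables. Each evaluation of the integrand usually requires a PDE solve, so a quadrature method is judged by its error as a function of the number $n$ of evaluations.

Chen, Villa and Ghattas [4] expand the field about the maximum a posteriori (MAP) point, in the eigenfunctions of the inverse Hessian, and apply sparse Gauss–Hermite quadrature. For a prior covariance $\mathcal A^{-\alpha}$ in $d$ space dimensions and smooth integrands, they prove every rate below $\alpha/d-1$ in the number of indices, for index sets chosen a priori. They observe the rate $\alpha/d-1/2$ in the number of evaluations. For nonlinear problems they recommend the a posteriori construction of Gerstner and Griebel [10], for which they prove no rate. We ask how fast this construction can converge.

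The construction explores the $j$th coordinate only after accepting a second difference along the $j$th axis. This difference is normally of the size of the eigenvalue $\lambda_j$. The Hessian-based parametrization removes the quadratic part of the posterior weight and reduces the difference to $O(\lambda_j^2)$. However, the coordinate still contributes an amount of order $\lambda_j$ through its interactions with the leading coordinates. Before activating coordinate $J$, the algorithm therefore accepts about $J^2$ pairs of coordinates and evaluates about $J^3$ triples.

More specifically, put $a=2\alpha/d$. Theorem 3.3 bounds the convergence exponent by $(a-1)/3$ for almost every member of a family of small perturbations of any smooth problem with a nondegenerate MAP point. It concerns the normalization constant and, under a covariance condition, posterior means of affine functionals. Theorem 3.4 gives the weaker bound $a/3$ for a single problem with nondegenerate fourth derivative, unless the algorithm stalls. We verify its hypotheses for a PDE model. Theorem 5.2 shows that Theorem 3.3 is sharp, by means of one problem with the following exponents for the normalization constant.

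| Method | Exponent in $n$ |
|---|---|
| Hessian-based, a posteriori | exactly $(a-1)/3$ |
| prior-based, a posteriori | at least $(a-1)/2$ |
| misfit Hessian multiplied by any factor in $(1,2]$, a posteriori | at least $(a-1)/2$ |
| Hessian-based, a priori | at least $a-1$ |

On this problem the recommended method is asymptotically slower than Monte Carlo whenever $\alpha<5d/4$.

Rates for a priori index sets are developed in [3, 6, 8, 13, 17], and the benefits of Hessian information at small noise in [14, 15]. Less is known about the a posteriori construction. It can fail when a difference happens to vanish [5], and the expense of evaluating its candidate indices is noted in [7, 8]. The closest theoretical result is that of Eigel, Ernst, Sprungk and Tamellini [7]. They prove convergence for collocation in finitely many variables, assuming that the indicator is reliable. The rate in [9] concerns a different, residual-based algorithm [11]. We know of no earlier matching upper and lower rates for the Gerstner–Griebel algorithm in infinitely many variables.

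Section 2 describes the method. Section 3 contains the lower bounds and Section 4 the upper bounds. Section 5 treats one linear and two nonlinear inverse problems, and Section 6 concludes.

## 2. Hessian-based Adaptive Sparse Quadrature

Throughout, $c$ and $C$ denote positive constants that may depend on the problem, but not on coordinates, multi-indices or budgets.

### 2.1. The posterior and its parametrization

Let $X$ be a separable Hilbert space and $\mu_0=N(m_0,\mathcal C_0)$ the prior. The posterior $\mu^y$ is proportional to $e^{-\Phi}\mu_0$, where $\Phi$ is the potential. A MAP point $m_1$ minimizes $\Phi(m)+\frac12\|\mathcal C_0^{-1/2}(m-m_0)\|^2$.

**Assumption 1.** The nonincreasing eigenvalues of $\mathcal C_0$ satisfy $\lambda_j^0\asymp j^{-a}$, with $a>1$.

**Assumption 2.** There is a separable Banach space $Y$, continuously embedded in $X$ and with $\mu_0(Y)=1$, such that:

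1. $\Phi$ is continuous and bounded below on $Y$, and is of class $C^5$ near $m_1$.
2. $D\Phi(m_1)$ and $H=D^2\Phi(m_1)$ extend boundedly to $X$, and $\mathcal C_0^{-1}+H$ is positive definite.
3. The orthonormal eigenfunctions $\psi_j$ of $\mathcal C_1=(\mathcal C_0^{-1}+H)^{-1}$ are uniformly bounded in $Y$.

The last condition is automatic if $Y=X$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathcal C_1$. The min-max principle gives $|1/\lambda_j-1/\lambda_j^0|\le\|H\|$, so $\lambda_j\asymp j^{-a}$.

The Hessian-based parametrization is
$$
m=m_1+h,\qquad h=\sum_{j\ge1}h_j\psi_j,\qquad h_j=\sqrt{\lambda_j}\,\xi_j ,
$$
with independent standard normal variables $\xi_j$. We write $\mathbb E$ for expectation over $\xi$. As in [4, Section 3.3],
$$
\mathbb E^{\mu^y}[Q]=\frac{\mathbb E[Qw]}{Z},\qquad Z=\mathbb E[w],\qquad w=e^{-\mathcal J_1},
$$
where
$$
\mathcal J_1(h)=\Phi(m_1+h)-\Phi(m_1)-D\Phi(m_1)h-\tfrac12\langle Hh,h\rangle .
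$$

The trace class operator $B=\mathcal C_1^{1/2}H\mathcal C_1^{1/2}$ satisfies $\langle Bv,v\rangle=\|v\|^2-\|\mathcal C_0^{-1/2}\mathcal C_1^{1/2}v\|^2$. Its eigenvalues therefore have supremum below one. Since $\Phi$ is bounded below,
$$
\mathbb E[w^p]<\infty\quad\text{for some }p>1. \tag{2.1}
$$

### 2.2. The a posteriori construction

Let $\mathcal Q_k$ be the Gauss–Hermite rule with $k+1$ nodes, and put $\Delta_k=\mathcal Q_k-\mathcal Q_{k-1}$, with $\mathcal Q_{-1}=0$. In particular,
$$
\Delta_0f=f(0),\qquad \Delta_1f=\tfrac12\big(f(1)+f(-1)\big)-f(0).
$$
For a finitely supported multi-index $\nu$, put $|\nu|=\sum_j\nu_j$ and $\Delta_\nu=\bigotimes_j\Delta_{\nu_j}$. We call $\Delta_\nu g$ a *surplus* of $g$. The grid $G_\nu$ of $\bigotimes_j\mathcal Q_{\nu_j}$ has $|G_\nu|=\prod_j(1+\nu_j)$ points. For a finite downward closed set $\Lambda$, the sparse quadrature is $\mathcal Q_\Lambda g=\sum_{\nu\in\Lambda}\Delta_\nu g$.

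Let $e_j$ be the $j$th unit multi-index, and let $j(\Lambda)$ be the largest coordinate occurring in $\Lambda$, with $j(\{0\})=0$. The *neighbors* of $\Lambda$ are the elements of
$$
\mathcal N(\Lambda)=\{\nu\notin\Lambda:\ \nu-e_j\in\Lambda\text{ whenever }\nu_j>0,\ \ \nu_j=0\text{ for }j>j(\Lambda)+1\}.
$$
The a posteriori construction [4, Algorithm 1] starts with $\Lambda_1=\{0\}$. At step $N$ it selects a neighbor $\nu$ of $\Lambda_N$ that maximizes $|\Delta_\nu g|$, and sets $\Lambda_{N+1}=\Lambda_N\cup\{\nu\}$. Ties are broken by a fixed ordering, and $|\cdot|$ is the Euclidean norm if $g$ is vector-valued. We let the algorithm run indefinitely.

### 2.3. Cost and convergence exponent

Step $N$ needs the surpluses on $\Lambda_N^+=\Lambda_N\cup\mathcal N(\Lambda_N)$. The number of distinct evaluations up to this step is therefore
$$
n_N=\Big|\bigcup_{\nu\in\Lambda_N^+}G_\nu\Big| .
$$
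For a budget $n\ge3$, let $N(n)$ be the last step with $n_N\le n$. The accuracy guaranteed from this step on, and the *convergence exponent*, are
$$
\mathcal E(n)=\sup_{N\ge N(n)}|\mathbb E[g]-\mathcal Q_{\Lambda_N}g|,\qquad s(g)=\sup\{s:\mathcal E(n)=O(n^{-s})\}.
$$

Let $T_J\le\infty$ be the step at which $e_J$ is selected. The unit indices are selected in their natural order. For $N\le T_J$, no index of $\Lambda_N^+$ involves a coordinate $j\ge J$, except possibly $e_J$ itself.

## 3. Lower Bounds

We first count the evaluations needed to activate a coordinate and estimate the surpluses that enter this count.

### 3.1. The cost of activating a coordinate

**Lemma 3.1.** *For any integrand $g$, we have $n_N\ge\binom{j(\Lambda_N)}2$. If $T_J<\infty$, then $n_{T_J}$ is at least the number of triangles in the graph on $\{1,\dots,J-1\}$ whose edges are the pairs $\{i,j\}$ with*
$$
|\Delta_{e_i+e_j}g|>|\Delta_{e_J}g| .
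$$

*Proof.* An index $\nu$ with entries in $\{0,1\}$ is itself a point of $G_\nu$. Hence $n_N$ is at least the number of such indices in $\Lambda_N^+$. They include $e_i+e_j$ for all $i<j\le j(\Lambda_N)$, which proves the first claim.

At step $T_J$, no neighbor has a larger surplus than $e_J$. The index $e_i+e_j$ of every edge thus lies in $\Lambda_{T_J}$. Consequently $e_i+e_j+e_l\in\Lambda_{T_J}^+$ for every triangle $\{i,j,l\}$. ∎

**Lemma 3.2.** *Let Assumptions 1 and 2 hold, and let $Q$ be a continuous affine functional on $X$. Then*
$$
|\Delta_{e_j}w|+|\Delta_{e_j}(Qw)|\le C\lambda_j^2. \tag{3.1}
$$
*Moreover, put $\Phi_{ij}=D^4\Phi(m_1)(\psi_i,\psi_i,\psi_j,\psi_j)$. As $i\to\infty$, uniformly in $j>i$,*
$$
\Delta_{e_i+e_j}w=-\tfrac14\lambda_i\lambda_j\big(\Phi_{ij}+O(\lambda_i^{1/2})\big). \tag{3.2}
$$

*Proof.* The functions $W_{ij}(s,t)=w(s\psi_i+t\psi_j)$ are uniformly bounded in $C^5$ on a fixed square about the origin. The derivatives of $\mathcal J_1$ of order at most two vanish at zero. So the first and second derivatives of $W_{ij}$ vanish there, and $\partial_s^2\partial_t^2W_{ij}(0)=-\Phi_{ij}$.

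Let $f$ be the restriction of $w$ or $Qw$ to the line $h=s\psi_j$. Then $f''(0)=0$, so
$$
\tfrac12\big(f(b)+f(-b)\big)-f(0)=O(b^4)
$$
uniformly in $j$. Taking $b=\sqrt{\lambda_j}$ proves (3.1) for large $j$. The remaining $j$ are absorbed in $C$.

For (3.2), apply the identity
$$
\tfrac12\big(f(b)+f(-b)\big)-f(0)=\frac{b^2}{2}\int_{-1}^1(1-|u|)f''(bu)\,du
$$
to $W_{ij}$ in each variable, and use the uniform Lipschitz bound on $\partial_s^2\partial_t^2W_{ij}$. ∎

### 3.2. A lower bound near every problem

No lower bound can hold for every single potential, because $w=1$ when $\Phi$ is quadratic. We therefore perturb the given problem. Fix $\eta>0$ and $0<\delta\le1$. For $k\ge1$ let $B_k=\{2^k,\dots,2^{k+1}-1\}$, and define
$$
q_k(h)=\sum_{j\in B_k}\sum_{i<j}h_i^2h_j^2,\qquad \chi(h)=e^{-\eta\|h\|^2}.
$$
For $\omega\in[0,1]^{\mathbb N}$, put
$$
R_\omega=\delta\eta^2\chi\sum_{k\ge1}\omega_kq_k,\qquad \Phi_\omega(m)=\Phi(m)-\log\big(1-R_\omega(m-m_1)\big). \tag{3.3}
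$$

Since $\sum_kq_k\le\frac12\|h\|^4$, we have $0\le R_\omega\le\delta/2$. The difference $\Phi_\omega-\Phi$ is real analytic, and each of its derivatives is $O(\delta)$ uniformly on $X$. Up to a constant, it is the misfit of one additional observation $(1-2\log(1-R_\omega))^{1/2}$, with datum zero and unit noise.

The difference is nonnegative and of order $\|h\|^4$ at $m_1$. Hence $m_1$ remains a MAP point, and the Hessian and the parametrization are unchanged. The new weight is $w_\omega=w(1-R_\omega)$. Write $Z_\omega=\mathbb E[w_\omega]$ and $I_\omega=\mathbb E[Qw_\omega]/Z_\omega$.

**Theorem 3.3.** *Let Assumptions 1 and 2 hold, and let $Q$ be a continuous affine functional on $X$, possibly zero. Let the $\omega_k$ be independent and uniform on $[0,1]$. Apply the a posteriori construction to $g_\omega=(w_\omega,Qw_\omega)$.*

*(i) For each $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and $\widehat Z$ is any measurable function of the points and values computed up to step $N(n)$, then*
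$$
\mathbb P_\omega\big(|Z_\omega-\widehat Z|\ge c\,n^{-(a-1)/3}\big)\ge1-\varepsilon . \tag{3.4}
$$
*In particular, $s(g_\omega)\le(a-1)/3$ almost surely.*

*(ii) Suppose that $Q$ and $\chi(h)\|h\|^2$ have nonzero covariance under $\mu^y$, and that $\delta$ is sufficiently small. Then (3.4) also holds with the posterior mean $I_\omega$ in place of $Z_\omega$.*

*Proof.* **Step 1: few coordinates are reached.** Let $J=2^k$ and $l=k-k_0$, with $k_0\ge1$ to be chosen. The function $R_\omega$ vanishes on the coordinate axes. So $\tau=|\Delta_{e_J}g_\omega|$ does not depend on $\omega$, and $\tau\le C2^{-2ak}$ by (3.1). For the same reason, for $i<j$ in $B_l$,
$$
\Delta_{e_i+e_j}w_\omega=\Delta_{e_i+e_j}w-\omega_l\,\delta\eta^2\lambda_i\lambda_j\gamma_{ij},
$$
where $\gamma_{ij}$ is the mean of $w\chi$ over the four points $\pm\sqrt{\lambda_i}\psi_i\pm\sqrt{\lambda_j}\psi_j$. For large $l$ we have $\gamma_{ij}\ge\frac12$, and hence
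$$
\mathbb P_\omega\big(|\Delta_{e_i+e_j}w_\omega|\le\tau\big)\le\frac{4\tau}{\delta\eta^2\lambda_i\lambda_j}\le C2^{-2ak_0}.
$$
Fix $k_0$ so that the right side is at most $\varepsilon/12$.

Call a triple in $B_l$ good if all three of its pairs satisfy $|\Delta_{e_i+e_j}w_\omega|>\tau$. Each triple is good with probability at least $1-\varepsilon/4$. Let $A$ be the event that at least half of the triples are good. It depends only on $\omega_l$, and Markov's inequality gives $\mathbb P_\omega(A)\ge1-\varepsilon/2$.

Given a large $n$, take the least $k$ with $\frac12\binom{2^{k-k_0}}3>n$. Then $J\le Cn^{1/3}$. Good triples are triangles in the graph of Lemma 3.1, so $N(n)<T_J$ on $A$.

**Step 2: the algorithm does not see $\omega_k$.** Every point evaluated up to step $T_J$ either lies on a coordinate axis or has $h_j=0$ for all $j\ge J$. In both cases $q_k=0$. By induction on the step, the run up to step $T_J$ is unchanged when only $\omega_k$ varies. On $A$, therefore, $\widehat Z$ does not depend on $\omega_k$.

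**Step 3: the integral depends on $\omega_k$.** Put $\ell_k=\sum_{j\in B_k}\lambda_j\asymp J^{1-a}$ and $S_k=\ell_k^{-1}\sum_{j\in B_k}h_j^2$. The variable $S_k$ is a convex combination of the $\xi_j^2$, with mean one and variance $O(2^{-k})$. Also,
$$
S_k\sum_{i<J}h_i^2\le q_k/\ell_k\le S_k\|h\|^2 .
$$
Thus $q_k/\ell_k$ tends to $\|h\|^2$ in probability and is bounded in every $L^p$ with $p<\infty$. It therefore converges in every such $L^p$. By (2.1),
$$
-\ell_k^{-1}\,\partial_{\omega_k}Z_\omega=\delta\eta^2\,\mathbb E[w\chi q_k/\ell_k]\longrightarrow\delta\eta^2\,\mathbb E\big[w\chi\|h\|^2\big]>0 .
$$
So $Z_\omega$ is affine in $\omega_k$, with slope of modulus at least $c_1\ell_k$ for some $c_1>0$ and all large $k$.

Condition on all variables except $\omega_k$, and suppose that $A$ holds. By Step 2, the event $|Z_\omega-\widehat Z|<\varepsilon c_1\ell_k/4$ has conditional probability at most $\varepsilon/2$. Since $\ell_k\ge cn^{-(a-1)/3}$, this proves (3.4).

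Now take $\widehat Z=\mathcal Q_{\Lambda_{N(n)}}w_\omega$. By Fatou's lemma, the event in (3.4) occurs for infinitely many $n$ with probability at least $1-\varepsilon$. As $\varepsilon$ is arbitrary, the bound on $s(g_\omega)$ follows.

**Step 4: posterior means.** Differentiation gives
$$
\partial_{\omega_k}I_\omega=-\delta\eta^2Z_\omega^{-1}\,\mathbb E[(Q-I_\omega)w\chi q_k].
$$
Uniformly in $\omega$, we have $Z/2\le Z_\omega\le Z$ and $I_\omega=\mathbb E^{\mu^y}[Q]+O(\delta)$. By Step 3, as $k\to\infty$,
$$
\ell_k^{-1}\,\mathbb E[(Q-I_\omega)w\chi q_k]=Z\operatorname{Cov}_{\mu^y}\big(Q,\chi\|h\|^2\big)+O(\delta)+o(1),
$$
again uniformly in $\omega$. For small $\delta$ and large $k$, the derivative thus has a fixed sign and modulus at least $c\ell_k$. The conditioning argument of Step 3 now applies to $I_\omega$. ∎

Averaging over a parameter that the algorithm has not seen is a classical device of Bakhvalov [1]. The part specific to this method is Step 1.

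### 3.3. A lower bound for a single problem

**Theorem 3.4.** *Let Assumptions 1 and 2 hold. Suppose there are $\gamma>0$ and $i_0$ such that*
$$
|\Phi_{ij}|\ge\gamma\qquad\text{whenever } i_0\le i\le j/2. \tag{3.5}
$$
*Apply the a posteriori construction to $w$. Then, for all large $n$,*
$$
\sum_{\nu\notin\Lambda^+_{N(n)}}|\Delta_\nu w|\ge c\,n^{-(a-1)/3}.
$$
*Moreover, either only finitely many coordinates are ever activated, or $\mathcal E(n)\ge c\,n^{-a/3}$ for all large $n$.*

*Proof.* By (3.2), after increasing $i_0$ we have
$$
|\Delta_{e_i+e_j}w|\ge\gamma\lambda_i\lambda_j/8\qquad\text{for } i_0\le i\le j/2.
$$
Let $M=\lfloor c_0J\rfloor$, and consider the $M^3$ integer triples in $[M,2M)\times[4M,5M)\times[10M,11M)$. For large $J$, their pairs have surpluses of modulus at least $c(c_0J)^{-2a}$, with $c$ independent of $c_0$. By (3.1), these triples are triangles in the graph of Lemma 3.1 if $c_0<1/11$ is small enough.

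Take the least $J$ with $M^3>n$. Then $J\le Cn^{1/3}$ and $N(n)<T_J$. None of the indices $e_{i_0}+e_j$ with $j\ge J$ lies in $\Lambda_{N(n)}^+$. The moduli of their surpluses sum to at least $cJ^{1-a}$, which proves the first claim.

Suppose that every coordinate is activated. The index $\nu=e_{i_0}+e_J$ becomes a neighbor after step $T_J$, and $|\Delta_\nu w|\ge cJ^{-a}$. Since $\Delta_{e_j}w\to0$, it must be selected at some step $N>T_J$. The signed errors at steps $N$ and $N+1$ differ by $\Delta_\nu w$. Hence $\mathcal E(n)\ge\frac12|\Delta_\nu w|\ge cn^{-a/3}$. ∎

**Remark 3.1.** Both theorems remain true for the indicator $|\Delta_\nu g|/|G_\nu|$ suggested in [4] (see also [12]). It changes the threshold in Lemma 3.1 only by a factor of two. The theorems do not cover an index set driven by $Qw$ for a general nonlinear $Q$, since (3.1) can then fail.

## 4. Dimension-independent Upper Bounds

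### 4.1. Convergence of the a posteriori construction

An upper bound requires a hypothesis that prevents surpluses from vanishing by accident. We verify the following one in Section 5.

**Assumption 3.** There are $L\ge1$ and numbers $1=\rho_{j,0}\ge\rho_{j,1}\ge\cdots>0$ such that
$$
\sum_{k\ge1}(k+1)L^k\rho_{j,k}^{1/a}\le C/j . \tag{4.1}
$$
With $\rho_\nu=\prod_j\rho_{j,\nu_j}$, the surpluses of $g$ satisfy
$$
|\Delta_\nu g|\le CL^{|\nu|}\rho_\nu\quad\text{for all }\nu,\qquad |\Delta_\nu g|\ge c\rho_\nu\quad\text{for }|\nu|\ge2,
$$
and $\sum_\nu\Delta_\nu g=\mathbb E[g]$.

**Theorem 4.1.** *Let Assumption 3 hold with $a>1$.*

*(i) For every $s<a-1$, the a priori sets $\{\nu:\rho_\nu\ge\tau\}$ achieve error $O(n^{-s})$ with at most $n$ evaluations.*

*(ii) If $|\Delta_{e_j}g|\ge cj^{-at}$ for some $t\ge1$ and all $j$, then $s(g)\ge(a-1)/(t+1)$.*

Part (i) is the usual thresholding estimate (compare [13, 17]) and is included for comparison.

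*Proof.* By (4.1), $\rho_{j,k}\le Cj^{-a}$ for $k\ge1$. For $1/a<p\le1$ it follows that $\sum_{k\ge1}(k+1)L^k\rho_{j,k}^p\le Cj^{-ap}$. Taking products over $j$ gives
$$
\sum_\nu|G_\nu|L^{|\nu|}\rho_\nu^p<\infty,\qquad
\sum_{\nu:\ \nu_j>0\text{ for some }j\ge J}|\Delta_\nu g|\le CJ^{1-a}. \tag{4.2}
$$
Fix $p\in(1/a,1)$. The first bound implies
$$
\sum_{\rho_\nu\le\tau}|\Delta_\nu g|\le C\tau^{1-p},\qquad
\sum_{\rho_\nu\ge\tau}|G_\nu|+\sum_{|\Delta_\nu g|\ge\tau}|G_\nu|\le C\tau^{-p}. \tag{4.3}
$$
The sets in (i) are downward closed, so (4.3) gives the rate $1/p-1$. Letting $p\downarrow1/a$ proves (i).

For (ii), we first bound the cost. At every step $N\le T_J$, some $e_j$ with $j\le J$ is a neighbor. Every index selected in these steps therefore has a surplus of modulus at least $cJ^{-at}$. By (4.3), $T_J$ is finite and $\sum_{\nu\in\Lambda_{T_J}}|G_\nu|\le CJ^{atp}$. Each neighbor of $\Lambda_{T_J}$ has the form $\nu+e_j$ with $\nu\in\Lambda_{T_J}$ and $j\le J$, and $|G_{\nu+e_j}|\le2|G_\nu|$. Thus
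$$
n_{T_J}\le CJ^{1+atp}.
$$

Next let $\nu\notin\Lambda_{T_J}$ be supported in $\{1,\dots,J-1\}$. Choose a minimal $\nu'\le\nu$ outside $\Lambda_{T_J}$. Then $\nu'$ is a neighbor and $|\nu'|\ge2$, so
$$
c\rho_\nu\le c\rho_{\nu'}\le|\Delta_{\nu'}g|\le|\Delta_{e_J}g|\le CJ^{-a}.
$$
By (4.2) and (4.3),
$$
\sum_{\nu\notin\Lambda_{T_J}}|\Delta_\nu g|\le CJ^{-a(1-p)}.
$$
This bounds the error at all steps $N\ge T_J$. Hence $\mathcal E(n)\le Cn^{-a(1-p)/(1+atp)}$. Letting $p\downarrow1/a$ proves (ii). ∎

### 4.2. A formula for Gauss–Hermite surpluses

By symmetry, integrals and surpluses depend only on the part of $g$ that is even in every variable. For this part we use the following representation. The positivity that it implies is classical; see [16].

**Lemma 4.2.** *For each $k\ge0$ there is a probability measure $\pi_k$ on $[0,4k]$ such that, for smooth $F$,*
$$
\Delta_k[F(\xi^2)]=\int F^{(k)}\,d\pi_k .
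$$

*Proof.* The case $k=0$ is immediate. For $k\ge1$, the nodes of $\mathcal Q_k$ and $\mathcal Q_{k-1}$ strictly interlace. Together they are $0,\pm\sqrt{y_1},\dots,\pm\sqrt{y_k}$, with distinct $y_i>0$. They are eigenvalues of Jacobi matrices with zero diagonal and off-diagonal entries at most $\sqrt k$, so $y_i\le4k$.

Both rules are exact up to degree $2k-1$. The functional $F\mapsto\Delta_k[F(\xi^2)]$ therefore annihilates polynomials of degree below $k$. Its value on $F(y)=y^k$ is $\Delta_k[He_k^2]=k!$, where $He_k$ is the monic Hermite polynomial. So the functional is $k!$ times the divided difference at $0,y_1,\dots,y_k$. The Hermite–Genocchi formula [2] writes this as an average of $F^{(k)}$ over convex combinations of these points. ∎

We use two consequences.

First, every $\Delta_\nu$ is nonnegative on even monomials $\xi^{2\mu}$, and polynomial exactness gives $\sum_\nu\Delta_\nu\xi^{2\mu}=\mathbb E[\xi^{2\mu}]$. Suppose that the even part of $g$ is $\sum_\mu g_\mu\xi^{2\mu}$, with
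$$
\sum_\mu|g_\mu|\,\mathbb E[\xi^{2\mu}]<\infty. \tag{4.4}
$$
Then $\sum_\nu\Delta_\nu g=\mathbb E[g]$ by Fubini's theorem.

Second, apply the lemma to a radial function in each variable. This gives probability measures $\pi_\nu$ such that
$$
\Delta_\nu\big[W(\|h\|^2)\big]=\lambda^\nu\int W^{(|\nu|)}\,d\pi_\nu,\qquad \operatorname{supp}\pi_\nu\subset[0,4\lambda_1|\nu|], \tag{4.5}
$$
where $\lambda^\nu=\prod_j\lambda_j^{\nu_j}$.

## 5. Examples

### 5.1. A linear inverse problem

Consider the test problem of [4, Section 5.1], without spatial discretization. The state solves $-u''=m$ on $(0,1)$ with zero boundary values, and is observed in white noise of level $\sigma$. The prior covariance is $(-\beta\partial_x^2)^{-\alpha}$ with $\alpha>1/2$, so $a=2\alpha$. The posterior is Gaussian, with eigenfunctions $\sqrt2\sin(j\pi x)$ and eigenvalues
$$
\lambda_j=\big(\sigma^{-2}(\pi j)^{-4}+(\beta\pi^2j^2)^\alpha\big)^{-1}.
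$$
Sorting these values moves only finitely many indices, which does not affect the estimates below.

The integrands in [4] are $Q_1=e^{m(1/2)}$ and $Q_2=(10u'(1/2))^2$. Each is independent of every second coordinate. We delete those coordinates and renumber the others, since a zero surplus would block the algorithm.

**Theorem 5.1.** *After this deletion,*
$$
s(Q_1)=\alpha-\tfrac12,\qquad s(Q_2)=\alpha+\tfrac12 .
$$
*If $\alpha=1$, then for almost every $x\in(0,1)$ no deletion is needed for $e^{m(x)}$, and $s(e^{m(x)})=\frac13$.*

For $\alpha=1,2$, the two formulas give exactly the four rates reported in [4].

*Proof.* Up to a positive factor, $e^{m(x)}$ equals $g=\exp(\sum_jv_j\xi_j)$, where $v_j^2=2\lambda_j\sin^2(j\pi x)$. Its even part is $\prod_j\cosh(v_j\xi_j)$, which satisfies (4.4).

For $v\ne0$, let $F(y)=\cosh(v\sqrt y)$ and $z_k=F^{(k)}(0)=k!\,v^{2k}/(2k)!$. Since $z_{k+1}/z_k=v^2/(4k+2)$, we have
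$$
z_k\le F^{(k)}(y)\le e^{v^2}z_k\quad(0\le y\le4k),\qquad z_k\le\frac{(v^2/2)^k}{k!}.
$$
Also, $z_k\le z_lz_{k-l}\le e^{v^2/2}z_l$ for $l\le k$. For $v=v_j$, put $\rho_{j,k}=\min_{l\le k}z_l$. Lemma 4.2 gives
$$
\rho_\nu\le\Delta_\nu g\le e^{2\sum_jv_j^2}\rho_\nu .
$$
As $v_j^2\le Cj^{-a}$, Assumption 3 holds with $L=1$, provided no $v_j$ vanishes. All surpluses are then positive.

For $Q_1$, the remaining coordinates have $v_j^2\asymp j^{-a}$. Theorem 4.1 with $t=1$ gives $s(Q_1)\ge(a-1)/2$. Conversely, by Lemma 3.1 a budget $n$ activates at most $Cn^{1/2}$ coordinates. The omitted unit indices then contribute an error of at least $cn^{-(a-1)/2}$.

The integrand $Q_2$ is the square of an affine function. Its only nonzero surpluses with $\nu\ne0$ are $\Delta_{e_j}Q_2\asymp j^{-a-2}$, so the algorithm selects $e_1,e_2,\dots$ in turn. After $J$ selections, the error is of order $J^{-a-1}$ and the cost is of order $J^2$. Hence $s(Q_2)=(a+1)/2$.

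Finally, let $a=2$. By the Borel–Cantelli lemma, almost every $x$ satisfies $|\sin(j\pi x)|\ge c_\varepsilon j^{-1-\varepsilon}$ for every $\varepsilon>0$. Theorem 4.1 with $t=2+\varepsilon$ then gives $s(g)\ge1/3$.

For the reverse inequality, Dirichlet's theorem provides infinitely many $J$ with $|\sin(J\pi x)|\le\pi/J$, so that $\Delta_{e_J}g\le CJ^{-4}$. Of any two consecutive integers, at least one satisfies $|\sin(j\pi x)|\ge\frac12\sin(\pi x)$. For small $c_0$ and large $J$, such integers below $c_0J$ form a clique in the graph of Lemma 3.1. Thus $n_{T_J}\ge cJ^3$. Such integers above $J$ contribute an error of at least $c/J$ at step $T_J$. Hence $s(g)\le1/3$. ∎

### 5.2. A nonlinear inverse problem with an exact rate

Take any centered prior satisfying Assumption 1, and choose $\theta>0$ with $\theta\lambda_1^0\le8^{-a}$. Define the likelihood by
$$
e^{-\Phi(m)}=1-\theta\|m\|^2e^{-\theta\|m\|^2}.
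$$
It takes values in $[1-1/e,1]$. Up to a constant factor, it comes from the single real analytic observation $(1+2\Phi(m))^{1/2}$, with datum zero and unit noise. The unique MAP point is $0$, the misfit Hessian is $H=2\theta I$, and Assumption 2 holds with $Y=X$.

We compare the parametrizations given by the eigenpairs of $(\mathcal C_0^{-1}+\kappa H)^{-1}$. The choice $\kappa=0$ is prior-based, and $\kappa=1$ is Hessian-based. The corresponding weights are
$$
w^{(\kappa)}=W_\kappa(\|h\|^2),\qquad W_\kappa(r)=e^{(\kappa-1)\theta r}\big(e^{\theta r}-\theta r\big).
$$
Their integrals agree up to explicit Gaussian determinants.

**Theorem 5.2.** *For this problem the following hold.*

*(i) For $w=w^{(1)}$, the error at step $N(n)$ is at least $cn^{-(a-1)/3}$ for all large $n$, and $s(w)=(a-1)/3$. The same holds for every perturbed weight $w_\omega$ from (3.3) with $\eta=\theta/2$ and $\delta\le1/12$. In particular, the exponent in Theorem 3.3(i) is sharp.*

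*(ii) For $\kappa=0$ and for $1<\kappa\le2$, we have $s(w^{(\kappa)})\ge(a-1)/2$.*

*(iii) In all these cases, a priori index sets attain every rate below $a-1$.*

*Proof.* In this proof, $\lambda_j$ denotes the eigenvalues for the chosen $\kappa$. They satisfy $\lambda_j\le\lambda_j^0$ and $\lambda_j\asymp j^{-a}$. Write $k=|\nu|$. On the support of $\pi_\nu$ in (4.5), we have $\theta r\le k/2$.

For $1\le\kappa\le2$, the Taylor coefficients of $W_\kappa$ are at most those of $e^{2\theta r}$. They are at least those of $e^{\theta r}-(2-\kappa)\theta r$, which are nonnegative. By (4.5),
$$
0\le\Delta_\nu w^{(\kappa)}\le(2e)^k(\theta\lambda)^\nu\quad\text{for all }\nu,\qquad
\Delta_\nu w^{(\kappa)}\ge(\theta\lambda)^\nu\quad\text{for }k\ge2 .
$$
For the unit indices,
$$
\Delta_{e_j}w^{(1)}=e^{\theta\lambda_j}-1-\theta\lambda_j\asymp j^{-2a},\qquad
\Delta_{e_j}w^{(\kappa)}\ge(\kappa-1)\theta\lambda_j .
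$$

For $\kappa=0$ and $k\ge1$, we have $W_0^{(k)}(r)=(-\theta)^k(k-\theta r)e^{-\theta r}$. This has a fixed sign on the support of $\pi_\nu$, so
$$
\tfrac12(\theta\lambda/2)^\nu\le|\Delta_\nu w^{(0)}|\le4^k(\theta\lambda/2)^\nu .
$$

Take $L=6$ and $\rho_{j,k}=(\theta\lambda_j)^k$, or $\rho_{j,k}=(\theta\lambda_j/2)^k$ when $\kappa=0$. Condition (4.1) holds because $6(\theta\lambda_j)^{1/a}\le\min(3/4,C/j)$. Condition (4.4) holds because the moduli of all Taylor coefficients are bounded by those of the integrable function $e^{2\theta\|h\|^2}$. Theorem 4.1 therefore applies, with $t=2$ for $\kappa=1$ and $t=1$ otherwise.

To include the perturbations, regard all functions as power series in the variables $h_j^2$, and put $z=\eta\|h\|^2$. Since $w\chi=e^z-2ze^{-z}$, the coefficients of $wR_\omega$ are bounded in modulus by those of
$$
\frac\delta2z^2(1+2z)e^z=\delta\sum_{k\ge2}\left[\binom k2+6\binom k3\right]\frac{z^k}{k!}.
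$$
These in turn are bounded by the coefficients of $6\delta(w-1)=6\delta\sum_{k\ge2}(2z)^k/k!$. Surpluses of even monomials are nonnegative, so
$$
\tfrac12\Delta_\nu w\le\Delta_\nu w_\omega\le\tfrac32\Delta_\nu w\qquad\text{for all }\nu .
$$
Thus Theorem 4.1 applies to $w_\omega$ with $t=2$. This proves (ii), (iii) and the inequality $s(w_\omega)\ge(a-1)/3$.

It remains to bound the error from below. For small $c_0$, all pairs $i<j\le c_0J$ satisfy $\Delta_{e_i+e_j}w_\omega>\Delta_{e_J}w_\omega$. Lemma 3.1 gives $n_{T_J}\ge cJ^3$ for large $J$, so $N(n)<T_J$ for some $J\le Cn^{1/3}$. All surpluses are positive, and therefore
$$
Z_\omega-\mathcal Q_{\Lambda_{N(n)}}w_\omega\ge\sum_{j\ge J}\Delta_{e_1+e_j}w_\omega\ge cJ^{1-a}\ge cn^{-(a-1)/3}.
$$
The choice $\omega=0$ gives the statement for $w$. ∎

**Remark 5.1.** Here $w$ is square integrable, so Hessian-based Monte Carlo has root mean square error of order $n^{-1/2}$. The a posteriori construction has a smaller exponent exactly when $\alpha<5d/4$.

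### 5.3. A nonlinear source problem

Keep the prior covariance of Section 5.1, with mean zero, and replace the state equation by $-u''=e^m$. Observe one interior value,
$$
\mathcal G(m)=u(x_0)=\int_0^1K(x)e^{m(x)}\,dx,
$$
where $K\ge0$ is the Green's function at $x_0$. The potential is $\Phi=(\mathcal G-y)^2/(2\sigma^2)$.

**Corollary 5.3.** *For every $\alpha>1/2$, $\sigma>0$ and $y\le\mathcal G(0)$, the conclusions of Theorem 3.4 hold at any MAP point. If $\alpha>3/2$, the algorithm therefore either stalls in finitely many coordinates or has exponent at most $2\alpha/3<\alpha-1/2$.*

*Proof.* The potential is smooth on $Y=C[0,1]$. Put $f=Ke^{m_1}$ and $r=\mathcal G(m_1)-y$. If $r<0$, some point $\tau m_1$ with $0\le\tau<1$ would fit the datum exactly and have a lower cost. Hence $r\ge0$, and
$$
Hh=\sigma^{-2}\big(\langle f,h\rangle f+rfh\big)
$$
defines a bounded, positive semidefinite operator on $X=L^2(0,1)$. By Appendix A, with suitable signs,
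$$
\|\psi_j-\sqrt2\sin(j\pi\,\cdot)\|_\infty\to0. \tag{5.1}
$$
So Assumption 2 holds.

Put $M_{pq}=\int_0^1f\psi_i^p\psi_j^q\,dx$. Leibniz's rule gives
$$
\sigma^2\Phi_{ij}=rM_{22}+M_{20}M_{02}+2M_{11}^2+2M_{10}M_{12}+2M_{01}M_{21}.
$$
Let $i\to\infty$ with $j\ge2i$. By (5.1) and the Riemann–Lebesgue lemma, $M_{10}$, $M_{01}$ and $M_{11}$ tend to zero, while $M_{20}$, $M_{02}$ and $M_{22}$ tend to $\mathcal G(m_1)$. These limits are uniform in $j$, and $M_{12}$ and $M_{21}$ stay bounded. Thus
$$
\sigma^2\Phi_{ij}\to\mathcal G(m_1)\big(r+\mathcal G(m_1)\big)>0,
$$
which proves (3.5). ∎

## 6. Conclusions

Matching the Hessian at the MAP point removes the term that the a posteriori construction uses to detect a new coordinate. Under Assumptions 1 and 2, this limits the exponent for the normalization constant to $(2\alpha/d-1)/3$ for almost all of the perturbations (3.3), and the limit is attained. The exponent $\alpha/d-1/2$ observed in [4] is exact for $Q_1$ in the linear test, but it cannot be extended to a general guarantee for nonlinear problems.

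These results are asymptotic in $n$ at a fixed noise level, so they are compatible with the large gains from Hessian information at practical budgets. We make no claim about the unperturbed Darcy experiment of [4]. For the source problem of Section 5.3, the exact exponent remains open. In the example of Section 5.2, any slight overestimate of the Hessian restores the exponent $\alpha/d-1/2$, and it would be useful to know how generally this remedy works.

## Appendix A. Eigenfunctions of the perturbed covariance

We prove (5.1) for any bounded positive semidefinite $H$. Let $\phi_k=\sqrt2\sin(k\pi\,\cdot)$ and $E_k=(\beta\pi^2k^2)^\alpha$. The eigenvalue equation for $\psi_j$ gives
$$
(\lambda_j^{-1}-E_k)\langle\psi_j,\phi_k\rangle=\langle H\psi_j,\phi_k\rangle .
$$
We have $|\lambda_j^{-1}-E_j|\le\|H\|$ and $|E_j-E_k|\ge cj^{a-1}|j-k|$. Since $a>1$, it follows that $|\lambda_j^{-1}-E_k|\ge cj^{a-1}|j-k|$ for all large $j$ and all $k\ne j$. By the Cauchy–Schwarz inequality,
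$$
\sum_{k\ne j}|\langle\psi_j,\phi_k\rangle|\le Cj^{1-a}\|H\|\Big(\sum_{k\ne j}|j-k|^{-2}\Big)^{1/2}\le Cj^{1-a}.
$$
Normalization then gives $|\langle\psi_j,\phi_j\rangle|\to1$, and (5.1) follows. Each of the finitely many remaining eigenfunctions lies in the domain of $\mathcal C_0^{-1}$ and is therefore continuous. ∎
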